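# Very persistent random walkers can be trapped on connected level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study persistent random walkers released from typical points of an energy level set of a spherical spin glass, over times that stay fixed as the dimension diverges. Kent-Dobias conjectured that infinitely persistent walkers lose ergodicity exactly where typical points cease to be connected, and inferred that in the mixed 3+4 and 3+5 models this happens at the threshold energy. We disprove the conjecture for typical starting points, and we disprove the inference. In every pure $p$-spin model with $p\ge3$, there is an explicit interval of energies above the threshold on which the level set is connected, yet walkers of every persistence time keep a fixed overlap with their start. In the 3+4 and 3+5 models, there is an explicit interval with the threshold in its interior on which walkers are likewise trapped, while all but an exponentially small fraction of configurations are joined by paths with no energy barrier.

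***Introduction.*** Given two typical configurations of a glass with the same energy, can one be deformed into the other without raising that energy? In pure spherical spin glasses the answer is yes above the threshold energy $E_{\rm th}$, because there are no minima or index-one saddles there [1, 2]. In mixed models minima occur on both sides of $E_{\rm th}$, and its meaning is disputed [3, 4]. In suitable mixtures, level sets very close to the ground state are known to split into small components [5]. To our knowledge, no rigorous result has decided whether typical points near $E_{\rm th}$ are connected.

Kent-Dobias proposed a dynamical test [6], since taken up for the 2-spin model [7]. A walker is confined to the level set and driven by noise with persistence time $\tau_0$. Activity postpones the glass transition [8], and the stationary mean-field solutions computed in Ref. [6] decorrelate down to an energy that appears to approach $E_{\rm th}$ as $\tau_0\to\infty$. This led to a conjecture and an inference. The conjecture is that typical points are disconnected wherever an infinitely persistent walker is not ergodic. The inference is that typical points of the 3+4 and 3+5 models disconnect at $E_{\rm th}$.

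Here we treat the walker and the topology separately. For a class of models with one-step replica symmetry breaking, we prove a sufficient condition for a walker with a typical start to be trapped, uniformly in $\tau_0$. We also prove a sufficient condition for typical points to be connected. The table gives the consequences for the three complex landscapes of Ref. [6]. All energies are taken above the ground state $E_{\rm gs}$.

| Model | $E_{\rm th}$ | Walkers trapped for all $\tau_0$ | Typical points connected |
|---|---|---|---|
| 3-spin | $-1.1547$ | $E\le-1.130$ | $E_{\rm th}<E<0$ |
| 3+4 | $-1.1953$ | $E\le-1.187$ | $-1.197\le E\le-1.187$ |
| 3+5 | $-1.2257$ | $E\le-1.222$ | $-1.228\le E\le-1.222$ |

Dynamics from equilibrium initial conditions goes back to Barrat, Burioni and Mézard [9], and underlies the method of state following [10]. Dembo and Subag made it rigorous through Gaussian conditioning [11, 12]. At low temperature their conditioning theorem covers generic mixtures and sufficiently cold pure models, so we prove a version for the models needed here. Our paths are built from Subag's Hessian steps [13]. The main new ingredient is a maximum principle for the dynamical equations in which the persistence time does not appear.

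***The model.*** Let $H$ be the centered Gaussian polynomial on $\mathbb R^N$ with covariance $Nf(x\cdot x'/N)$. We work with
$$U(x)=-H(\sqrt N x)/N$$
on the unit sphere $\mathbb S$, whose uniform probability measure is $\sigma$. Low energy means large $U$.

We call $f$ a *one-step model* if it is a nonzero polynomial with nonnegative coefficients, its lowest degree is $p_0\ge3$, and $(f'')^{-1/2}$ is convex on $(0,1]$. Convexity amounts to $3(f''')^2\ge2f''f''''$. The pure models $f(s)=\frac12s^p$ with $p\ge3$ qualify, as do the $3+n$ models $f(s)=\frac14(s^3+s^n)$ with $n=4,5$. The threshold is
$$E_{\rm th}=-\frac{f'(1)^2+f(1)[f''(1)-f'(1)]}{f'(1)\sqrt{f''(1)}}.$$

Fix $E_{\rm gs}<E<0$. A *typical point* is a uniform sample from
$$\Omega_E=\{x\in\mathbb S:U(x)\ge|E|\}.$$
Its energy density is $E+o(1)$, and given its energy it is distributed microcanonically. "With high probability" means with probability tending to one as $N\to\infty$. "With overwhelming probability" means with probability at least $1-e^{-cN}$ for some $c>0$.

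The walker obeys
$$\dot x_t=\xi_t-\mu_tx_t+b_t\nabla U(x_t).\tag{1}$$
The noise $\xi$ is centered Gaussian, independent of $(U,x_0)$, with covariance $N^{-1}\delta_{ij}e^{-\gamma|t-s|}$, where $\gamma=\tau_0^{-1/2}$. This is the walker of Ref. [6] with time measured in units of $\sqrt{\tau_0}$. We allow $\tau_0=\infty$. Put
$$X=\xi\cdot x,\qquad\lambda=x\cdot\nabla U,\qquad Y=\xi\cdot\nabla U-\lambda X,\qquad G=|\nabla U|^2-\lambda^2.$$
The multipliers are
$$b=-Y/G,\qquad\mu=X+b\lambda,\tag{2}$$
so that $\dot x$ is the orthogonal projection of $\xi$ onto the tangent space of the level set.

A typical point is described by a few equilibrium parameters. Let
$$F(\beta)=\lim_{N\to\infty}N^{-1}\log\int e^{\beta NU}d\sigma,$$
and choose $\beta$ with $F'(\beta)=|E|$. Replica symmetry breaks at some $\beta_c$, with energy $E_c$. For $\beta>\beta_c$ there are $q\in(0,1)$ and $\theta\in(0,\beta)$ such that, with
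$$\chi=\beta(1-q),\qquad\Lambda=\chi+\theta q,$$
we have
$$\chi\Lambda f'(q)=q,\qquad\theta f(q)+\chi f'(q)=\frac1\theta\log\frac\Lambda\chi,\qquad\chi^2f''(q)<1.\tag{3}$$
For $\beta\le\beta_c$ we adopt the convention $q=1$, $\chi=0$, $\theta=\Lambda=\beta$. In both cases
$$|E|=\theta f(q)+\beta[f(1)-f(q)].\tag{4}$$

Fix orthogonal vectors $m,v$ with $|m|^2=q$ and $|v|^2=1-q$, and write $a=x\cdot m$ and $z=x\cdot v$. Let $\tilde U$ be a copy of $U$, and let $\zeta_*$ be the part of $\nabla\tilde U(m)$ orthogonal to $m$. The *planted law* $\mathbb Q$ is the law of
$$U(x)=\tilde U(x)-\frac{\chi\Lambda}qf'(a)\,\zeta_*\cdot x+V(a,z),\tag{5}$$
where
$$V(a,z)=\theta f(a)+\frac\chi qaf'(a)+\beta\big[f(a+z)-f(a)-zf'(a)\big].$$
Under $\mathbb Q$, the point $m+v$ plays the role of a typical point.

**Proposition 1.** *Let $f$ be a one-step model. Let $\pi(U,x)\in[0,1]$ be measurable and invariant under simultaneous rotations of $U$ and $x$. Suppose there are $c_0,\eta_0>0$ such that, for large $N$, $\mathbb E_{\mathbb Q}\pi(U,x)\le e^{-c_0N}$ for every unit vector $x\in\operatorname{span}(m,v)$ within $\eta_0$ of $m+v$. Then for some $c>0$, with high probability the average of $\pi$ over $\Omega_E$ is at most $e^{-cN}$.*

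The proof is in the end matter.

***The dynamical equations.*** Fix a horizon $t_1$ and a cutoff $\epsilon>0$, and for now replace $G$ by $\max(G,\epsilon)$ in (2). Start the walker at $m+v$ under $\mathbb Q$.

**Proposition 2.** *The value $U(x_t)$, and all inner products among $m$, $v$ and the vectors $x,\xi,\nabla U(x)$ at times in $[0,t_1]$, converge uniformly to continuous deterministic limits. Deviations of fixed size have exponentially small probability.*

*Denote the limits by the same symbols, with $C(t,s)=x_t\cdot x_s$. There are continuous functions $R$ and $r$, with $R(s,s)=1$ and $z_t=(1-q)r_t$, such that $K(t,s)=R(t,s)b_s$ satisfies*
$$(\partial_t+\mu_t)R(t,s)=b_t\int_s^tK(t,u)f''(C(t,u))R(u,s)\,du,\tag{6}$$
$$r_t=R(t,0)+\beta\int_0^tK(t,s)\big[f'(a_s+z_s)-f'(a_s)\big]ds,\tag{7}$$
$$a_t=qr_t+\Lambda\int_0^tK(t,s)f'(a_s)\,ds,\tag{8}$$
$$U(x_t)=\theta f(a_t)+\beta\big[f(a_t+z_t)-f(a_t)\big]+\int_0^tK(t,s)f'(C(t,s))\,ds,\tag{9}$$
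$$Y_t=\int_0^tK(t,s)f''(C(t,s))\,\xi_t\cdot x_s\,ds-\lambda_tX_t.\tag{10}$$
*Moreover $G_0>0$, and $\lambda_t$ equals the right side of (9) with the function $f(s)$ replaced by $sf'(s)$.*

The derivation is in the end matter. We do not need to solve these equations. By (9), a walker that has moved away from $m$ needs a large response to maintain its energy. By (8), the same response pulls it back toward $m$.

***Trapped walkers.*** Comparing these two effects gives our first result.

**Theorem 1.** *Let $f$ be a one-step model and $E_{\rm gs}<E<0$. Suppose that some $\alpha$ with $\sqrt{q/2}\le\alpha<q$ satisfies*
$$|E|>\Phi(\alpha):=\theta f(\alpha)+\frac{\alpha f'(1)}{\Lambda f'(\alpha)},\qquad p_0|E|>\frac{\sqrt q\,f''(1)}{\Lambda f'(\alpha)}.\tag{11}$$
*Then for every $\tau_0\in(0,\infty]$ and $t_1<\infty$, with high probability the walk from a typical point exists on $[0,t_1]$ and satisfies $x_t\cdot x_0\ge\alpha$ throughout.*

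*Proof.* We work with the limits of Proposition 2. Let $2\delta$ be the difference between the two sides of the second inequality in (11). Consider the conditions
$$a_t>\alpha,\qquad\lambda_t-f''(1)\int_0^t|K(t,s)|\,ds>\delta,\qquad G_t>\epsilon.\tag{12}$$
For small $\epsilon$ they hold at $t=0$, since $a_0=q$ and $\lambda_0\ge p_0|E|$. Suppose one of them first fails at $t_*\le t_1$. On $[0,t_*]$ the cutoff is inactive, so $U(x_t)=|E|$ and $\xi_t\cdot\dot x_t=|\dot x_t|^2$. We show that all three conditions still hold at $t_*$.

We begin with signs. For $u\le t$, the vector $\xi_t-e^{-\gamma(t-u)}\xi_u$ is independent of everything up to time $u$. Hence
$$\xi_t\cdot x_s=\int_0^se^{-\gamma(t-u)}|\dot x_u|^2du\in[0,X_t]\qquad(s\le t).\tag{13}$$
Equations (10) and (12) give $-Y_t\ge\delta X_t\ge0$, so $b_t\ge0$. Since $\alpha^2\ge q/2$, each $x_t$ lies within an angle $\pi/4$ of $m$, so $C\ge0$.

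It follows that $R>0$. Indeed, at a zero with the smallest lag $t-s$, equation (6) would give $R(t,s)\ge\exp(-\int_s^t\mu)>0$. Thus $K\ge0$. By (7), $r$ cannot have a first zero, so $r>0$.

Now put
$$S_t=\chi r_t+\int_0^tK(t,s)\,ds.$$
We have $q\ge\chi\Lambda f'(\alpha)$, $\beta z_t=\chi r_t$, and $a_t+z_t=x_t\cdot x_0\le1$. Equations (8) and (9) therefore give
$$a_t\ge\Lambda f'(\alpha)S_t,\qquad|E|\le\theta f(a_t)+f'(1)S_t.\tag{14}$$
If $a_{t_*}=\alpha$, then (14) gives $|E|\le\Phi(\alpha)$, contrary to (11). So the first condition persists.

Replacing $f(s)$ by $sf'(s)$ multiplies the degree-$p$ contribution to (9) by $p$. Every such contribution is nonnegative, so $\lambda_t\ge p_0|E|$. Since $a_t\le\sqrt q$, equation (14) gives $\int K\le\sqrt q/(\Lambda f'(\alpha))$. The left side of the second condition is therefore at least $2\delta$.

For the third condition, note that the speed is at most one, that $\nabla U$ is Lipschitz, and that $\xi_t$ is orthogonal to $x_0$ and $\nabla U(x_0)$. Hence $X_t$, $Y_t$ and $G_t-G_0$ are $O(t)$. There is thus a $t_0>0$, independent of $\epsilon$, such that $G_t\ge G_0/2$ and
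$$|\dot x_t|^2=1-X_t^2-Y_t^2/G_t\ge\tfrac12$$
for $t\le\min(t_0,t_*)$. For $t_0\le t\le t_*$, equation (13) gives
$$\sqrt{G_t}\ge|Y_t|\ge\delta X_t\ge\tfrac12\delta t_0e^{-\gamma t_1}.$$
So the third condition persists if $\epsilon$ was chosen small enough.

We conclude that (12) holds on all of $[0,t_1]$, and that $x_t\cdot x_0\ge a_t>\alpha$ there. At finite $N$, the inequalities $G_t>\epsilon$ and $x_t\cdot x_0>\alpha$ then hold with a fixed margin, with overwhelming probability. By Grönwall's inequality they also hold for all starting points within some $\eta_0$ of $m+v$. These trajectories never meet the cutoff, so they solve (1) and (2). Apply Proposition 1, with $\pi(U,x)$ the probability over the noise that the conclusion fails for the start $x$. ∎

***Connected level sets.*** To build paths, we leave the sphere. For $|y|\le1$ define
$$\Psi(y)=U(y)+\int_{|y|^2}^1\sqrt{f''(s)}\,ds.$$
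This is the value that Subag's algorithm guarantees when started from $y$ [13]. The end matter shows that the algorithm can be run continuously along a whole path.

**Lemma 1.** *For every $\epsilon>0$, the following holds with high probability. Any path in the unit ball with endpoints on $\mathbb S$ can be replaced by a path on $\mathbb S$, with the same endpoints, along which $U\ge\min\Psi-\epsilon$. The minimum is taken over the original path.*

**Theorem 2.** *Let $f$ be a one-step model and $E_{\rm gs}<E<E_c$. Suppose that $f''(1)\le2f''(q)$ and*
$$|E|<\min_{0\le s\le1}\Big\{V(s\sqrt q,0)+\int_{s^2}^1\sqrt{f''(u)}\,du\Big\}.\tag{15}$$
*Then for some $c>0$, with high probability there is a subset of $\Omega_E$, holding all but a fraction $e^{-cN}$ of its volume, with the following property. Any two of its points are joined by a path on $\mathbb S$ whose energy nowhere exceeds that of its higher endpoint.*

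*Proof.* Let $3\epsilon$ be the gap in (15). Call $x$ *good* if a great-circle arc, along which $U\ge U(x)$, joins it to a point $y$ with $\Psi(sy)\ge U(x)+\epsilon$ for all $s\in[0,1]$.

Two good points are joined as required. Follow their arcs to $y$ and $y'$, and apply Lemma 1 to the broken line from $y$ through the origin to $y'$. It remains to show that the indicator of not being good satisfies the hypothesis of Proposition 1.

Parametrize the great circle from $m/\sqrt q$ through $m+v$ as $lm+sv$, where $l^2q+s^2(1-q)=1$. Then $a=lq$ and $z=s(1-q)$. With $B=\beta[f'(a+z)-f'(a)]$,
$$\frac{dV}{ds}=\frac{1-q}l\Big[(l-s)\big(B-\chi sf''(a)\big)-\frac{s\Lambda}qf'(a)\Big].$$
For $0<s\le1$ we have $l\ge1$ and $q\le a\le a+z\le1$. The hypothesis on $f''$ and (3) give
$$B-\chi sf''(a)\le\chi s[f''(1)-f''(q)]\le\frac s\chi,\qquad\frac\Lambda qf'(a)\ge\frac l\chi.$$
Thus $dV/ds\le-(1-q)s^2/(l\chi)<0$. Also $V=|E|$ at $s=1$.

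Under $\mathbb Q$, the restriction of $U-V$ to $\operatorname{span}(m,v)$ is a polynomial of fixed degree. Its coefficients are centered Gaussians of variance $O(1/N)$. With overwhelming probability it is therefore as small as we like in $C^1$ on the unit disk.

On that event, $U$ decreases along the circle from $s=\frac12$ to slightly beyond $s=1$, and it exceeds $|E|$ by a fixed amount for $s\le\frac12$. Every point of the circle near $m+v$ is then good, with $y=m/\sqrt q$, by (15). ∎

***Explicit energies.*** Let $E_d$ be the energy of the equilibrium dynamical transition. Evaluating the two criteria gives the following.

**Theorem 3.**

*(i) In the pure $p$-spin model with $p\ge3$, the hypotheses of Theorem 1 hold for $E_{\rm gs}<E<E_{\rm trap}$, where*
$$E_{\rm trap}=E_{\rm th}\max\Big\{(E_d/E_c)^{1/(p-1)},\ (E_d/E_{\rm th})^{1/p}\Big\}>E_{\rm th}.\tag{16}$$
*For $E_{\rm th}<E<0$, the level set through a typical point is connected with high probability.*

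*(ii) In the 3+4 model, the hypotheses of Theorem 1 hold for $E_{\rm gs}<E\le-1.187$, and those of Theorem 2 hold for $-1.197\le E\le-1.187$.*

*(iii) In the 3+5 model, the hypotheses of Theorem 1 hold for $E_{\rm gs}<E\le-1.222$, and those of Theorem 2 hold for $-1.228\le E\le-1.222$.*

*In (ii) and (iii), with high probability any two points of the subset in Theorem 2 that lie on the same regular level set belong to the same component of it.*

For $p=3$ we have $E_d\simeq-0.8165$ and $E_c\simeq-0.8532$, so $E_{\rm trap}\simeq-1.1296$. Ref. [6] reports decorrelating stationary solutions at $E=-1.1421$, $-1.1517$ and $-1.1538$. A walker released from a typical point at any of these energies does not decorrelate.

***Conclusions.*** A very persistent walker with a typical start can fail to be ergodic even though typical points are connected. This happens in every pure model with $p\ge3$, and in the 3+4 and 3+5 models.

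Theorem 1 does not contradict the existence of the stationary solutions of Ref. [6], which may describe other initial conditions. One could define the ergodic transition through those solutions instead. With that definition our results leave the conjecture open in pure models. In the two mixed models, however, Ref. [6] finds numerically that the transition so defined is at $E_{\rm th}$, and we have shown that typical points are connected on both sides of $E_{\rm th}$.

Both of our criteria are sufficient conditions only. We have not located either transition exactly, and we say nothing about times that grow with $N$. Finding the exact energy at which typical points disconnect remains open.

## End Matter

***Standard facts.*** Two events hold with overwhelming probability.

**(G1)** The function $U$ and its first three derivatives are bounded in operator norm by a constant $M$ on $|x|\le2$ [14, Prop. 2.12]. By (5), the same is true under $\mathbb Q$.

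**(G2)** At every $|x|\le1$, the spectral distribution of $\nabla^2U(x)$ is within any prescribed distance of the semicircle law of radius $2\sqrt{f''(|x|^2)}$.

For (G2), at fixed $x$ the Hessian is a GOE matrix up to rank two, so its spectral distribution concentrates at speed $N^2$. A net and (G1) extend this to all $x$, as in Ref. [13].

For any polynomial $f$ with nonnegative coefficients and $f(0)=f'(0)=0$, the Crisanti–Sommers formula [15] reads
$$F(\beta)=\min_\nu\Big\{\frac\beta2\int_0^1f''\phi+\frac\beta2\int_0^{\hat q}\frac1\phi+\frac12\log(1-\hat q)\Big\},\qquad\phi(s)=\beta\int_s^1\nu([0,u])\,du.\tag{17}$$
Here $\nu$ is a probability measure on $[0,\hat q]$, for any $\hat q<1$. Define $g$ by $g''=f''-\phi^{-2}$ and $g(0)=g'(0)=0$. The minimizer is the unique $\nu$ that is supported on the maximizers of its own $g$. The function $F$ is convex and differentiable, with $F'(\beta)=\int_0^1f''\phi$, and $F'(\beta)\to|E_{\rm gs}|$ as $\beta\to\infty$.

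At zero temperature [16], for any positive, concave, nonincreasing $\phi$ on $[0,r]$, with high probability
$$\max_{|y|^2=r}U(y)\le\mathcal Q_r(\phi)+o(1),\qquad\mathcal Q_r(\phi)=\frac12\int_0^r\Big(f''\phi+\frac1\phi\Big).\tag{18}$$

In a one-step model, $g''$ has the sign of $\phi-(f'')^{-1/2}$, which is strictly concave and negative near zero. So $g$ has at most one maximizer $q>0$. The support of $\nu$ cannot be $\{q\}$ alone, since then $g'$ would be strictly convex on $[0,q]$ and $g(q)<0$.

Hence either $\nu=\delta_0$, or the support is $\{0,q\}$. The first case occurs exactly when $\beta^2f(s)+s+\log(1-s)\le0$ on $[0,1)$, that is, for $\beta\le\beta_c$.

In the second case $\phi(s)=\chi+\theta(q-s)$ on $[0,q]$, and the equations $g'(q)=g(q)=0$ are the equalities in (3). By Rolle's theorem both zeros of $g''$ then lie in $(0,q)$. This gives the inequality in (3), and shows that $g<0$ away from $\{0,q\}$. The same reasoning shows that every solution of the two equalities with $0<\theta<\beta$ is the minimizer.

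Finally, with high probability
$$\sigma(\Omega_E)\ge\exp N\big[F(\beta)-\beta|E|-o(1)\big].\tag{19}$$
To see this, take $\beta'$ with $F'(\beta')=|E|+\epsilon$. Its Gibbs measure concentrates on $|E|<U<|E|+2\epsilon$, and convexity gives $F(\beta')-\beta'|E|\ge F(\beta)-\beta|E|$.

***The landscape around a typical point.*** We prove Proposition 1, writing $F=F(\beta)$. By (19) and Markov's inequality, it suffices to bound $\int_{\Omega_E}\pi\,d\sigma$ by $e^{N(F-\beta|E|-c)}$, in expectation on an event of high probability.

If $\beta\le\beta_c$, bound the indicator of $\Omega_E$ by $e^{\beta N(U-|E|)}$. Tilting by $e^{\beta NU(m)}$ produces $\mathbb Q$, so the expectation is at most $e^{N(F-\beta|E|)}\mathbb E_{\mathbb Q}\pi(U,m)$, as required.

Now let $\beta>\beta_c$, and let $\phi$ be the minimizer. Put
$$U_1=\theta f(q)+\chi f'(q),\qquad\lambda_1=\frac1\chi+\chi f''(q),\qquad\Delta=f(1)-f(q)-(1-q)f'(q).$$
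Equations (3), (4) and (17) give
$$\mathcal Q_q(\phi)=U_1,\qquad|E|=U_1+\beta\Delta,\qquad F-\beta|E|=\tfrac12\log(1-q)-\tfrac12\beta^2\Delta.\tag{20}$$
Call $y$ an *$\eta$-center* of $x$ if $|y|^2=q$, $|x\cdot y-q|\le\eta$ and $U(y)\ge U_1-\eta$. Write
$$W_y(x)=U(x)-U(y)-\nabla U(y)\cdot(x-y).$$

*Step 1. For any $\eta,\delta>0$ there is an $\epsilon>0$ such that the following holds with high probability. Every probability measure $\varrho$ with $d\varrho/d\sigma\le e^{N(\beta U-F+\epsilon)}$ and $\iint(x\cdot x')^2d\varrho\,d\varrho>\delta$ gives positive mass to points that have an $\eta$-center.*

The second-moment matrix of $\varrho$ has an eigenvalue above $\delta$. We can therefore condition on a half-space $u\cdot x\ge\sqrt{\delta/2}$ of mass at least $\delta/4$.

If the variance in some direction exceeds $\kappa'$, cut the measure at its mean in that direction. Each part has mass at least $\kappa'/8$, and the mean of each moves by at least $\kappa'/4$. For one part, the squared norm of the mean therefore grows by at least $(\kappa'/4)^2$. Keep that part and repeat.

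After boundedly many cuts we obtain a measure $\varrho'$ with covariance at most $\kappa'I$ and density at most $e^{N(\beta U-F+2\epsilon)}$. Its mean $y$ has $r=|y|^2\ge\delta/2$. Half its mass lies within $\sqrt{2(1-r)}$ of $y$, so the density bound and (G1) also keep $r$ bounded away from one.

Let $\kappa>0$ be small and $k=\lceil1/\kappa\rceil$. Let $\mathcal T(y)$ be the set of $k$-tuples in $\mathbb S$ for which $y,x^1-y,\dots,x^k-y$ have pairwise inner products at most $\kappa$ in absolute value. For small $\kappa'$, Chebyshev's inequality gives $\varrho'^{\otimes k}(\mathcal T(y))\ge\frac12$. On $\mathcal T(y)$ we have $|\sum_i(x^i-y)|=O(k\sqrt\kappa)$. Therefore
$$F-2\epsilon\le\beta U(y)+L(y)+O(\sqrt\kappa),\qquad L(y)=\frac1{kN}\log\int_{\mathcal T(y)}e^{\beta N\sum_iW_y(x^i)}d\sigma^{\otimes k}.\tag{21}$$

We bound $L$ by Subag's uniform concentration argument [17]. For fixed $y$, the field $W_y$ on the section $x\cdot y=r$ is a spin glass with mixture
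$$s\mapsto f(r+(1-r)s)-f(r)-(1-r)f'(r)s.$$
Drop the constraints between different $x^i$, and apply (17) to this mixture with the trial function $\phi(r+(1-r)s)/(1-r)$. Adding the volume term $\frac12\log(1-r)$ gives, with high probability,
$$L(y)\le F-\beta\mathcal Q_r(\phi)+O(\kappa).$$

On $\mathcal T(y)$, distinct $W_y(x^i)$ have covariance $O(\kappa/N)$. So $L(y)$ is a Lipschitz function of the Gaussian couplings, with squared constant $O(\kappa/N)$. It exceeds its median by $\epsilon$ with probability at most $e^{-cN\epsilon^2/\kappa}$.

For small $\kappa$ this beats the size $e^{O(N\log(1/\kappa))}$ of a $\kappa$-net, which we choose with finitely many radii. Moving $y$ to the net changes only the constants multiplying $\kappa$. So (21) gives $U(y)\ge\mathcal Q_r(\phi)-4\epsilon/\beta$ for small $\kappa$.

On the other hand, the derivative of $\mathcal Q_r(\phi+t(r-\cdot))$ at $t=0$ is $g(r)/2$, which is negative unless $r=q$. By (18), for small $\epsilon$ this forces $r$ to be close to $q$, and $U(y)$ to be close to $U_1$. After rescaling, $y$ is an $\eta$-center of every $x$ with $|(x-y)\cdot y|\le\kappa$.

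*Step 2. The set $\mathcal A$ of points with no $\eta$-center is negligible.*

Let $U'$ be an independent copy of $U$, and put
$$Z(s)=\int_{\mathcal A}e^{\beta N(U+\sqrt sU')}d\sigma.$$
Since $\beta f(1)-|E|=(\beta-\theta)f(q)>0$, we can choose $\delta$ with $\beta f(1)(1-\delta)>|E|$. Take $\epsilon$ from Step 1.

Suppose $Z(0)\ge e^{N(F-\epsilon/2)}$. If $|U'|\le M$ and $s\le s_0=(\epsilon/4\beta M)^2$, Step 1 applies to the Gibbs measure of $Z(s)$, so its mean squared overlap is at most $\delta$. Gaussian integration by parts in $U'$ gives
$$\frac d{ds}\mathbb E'\frac{\log Z(s)}N=\frac{\beta^2}2\mathbb E'\big[f(1)-\langle f(x\cdot x')\rangle\big]\ge\frac{\beta^2}2f(1)(1-\delta)-o(1).$$
Keeping the same $\nu$ in (17) gives, with high probability,
$$\mathbb E'\frac{\log Z(s_0)}N\le F(\beta\sqrt{1+s_0})+o(1)\le F+\tfrac12s_0\beta|E|+o(1).$$
These two bounds give $Z(0)\le e^{N(F-c)}$, which also holds if our supposition fails. Hence $\sigma(\mathcal A\cap\Omega_E)\le e^{N(F-\beta|E|-c)}$.

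*Step 3. Centers lie near critical points.*

On the sphere $|y|^2=q$, write $\lambda(y)=y\cdot\nabla U(y)/q$. Applying (18) to the mixture $f(t^2\,\cdot)$ gives
$$U(ty)\le\tfrac12\big[\chi t^2f'(t^2q)+\theta f(t^2q)+U_1\big]+o(1).$$
At $t=1$ the right side has value $U_1$ and derivative $q\lambda_1$. Taking $t=1\pm\sqrt\eta$ shows that $U(y)\ge U_1-\eta$ implies
$$|U(y)-U_1|\le\eta,\qquad|\lambda(y)-\lambda_1|=O(\sqrt\eta).\tag{22}$$

Call a critical point on this sphere *deep* if it satisfies (22). Below, $o_\eta(1)$ vanishes as $N\to\infty$ and then $\eta\to0$.

We count deep points by the Kac–Rice formula, on the events (G1) and (G2). The area of the sphere, times the density of the tangential gradient at zero, has exponential rate $\frac12+\frac12\log\chi\Lambda$. The Hessian determinant has rate at most $\frac12\chi^2f''(q)-\log\chi+o_\eta(1)$, which is the logarithmic potential of the semicircle at $\lambda_1$. By (3), these rates sum to $\ell_1/2+o_\eta(1)$, where
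$$\ell_1=\theta U_1+\chi\lambda_1.$$

The Gaussian variable $\theta U(m)+\chi\lambda(m)$ has variance $\ell_1/N$ and is independent of the tangential gradient. At a deep point it equals $\ell_1+o_\eta(1)$. So the expected number of deep points is at most $e^{No_\eta(1)}$.

The tangential block of $\nabla^2U(m)$ is an independent GOE matrix with spectral edge $2\sqrt{f''(q)}<\lambda_1$. Its top eigenvalue passes the midpoint of this gap with exponentially small probability. For small $\eta$, then, with high probability every deep point is a maximum with uniformly negative Hessian.

Given an $\eta$-center $y$, maximize $U$ over the component of $\{U\ge U_1-\eta\}$ containing $y$ on this sphere. The maximizer is deep. By its Hessian bound and (G1), that component has diameter $O(\sqrt\eta)$.

*Step 4. The first moment.*

Every $x\in\Omega_E\setminus\mathcal A$ now satisfies $|x\cdot m-q|=O(\sqrt\eta)$ for some deep point $m$. This band has volume $\exp N[\frac12\log(1-q)+o_\eta(1)]$.

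Choose $v$ along the part of $x$ orthogonal to $m$, so that $|x-m-v|=O(\sqrt\eta)$. By (20) and (22),
$$\ell:=\theta U(m)+\chi\lambda(m)+\beta W_m(m+v)\ge\ell_2-o_\eta(1),\qquad\ell_2=\ell_1+\beta^2\Delta.$$
The variable $\ell$ has variance $\ell_2/N$ and is independent of the tangential gradient at $m$. Its covariance with the field $U$ is $V/N$. Conditioning that gradient to vanish and tilting by $e^{N\ell}$ therefore produces exactly $\mathbb Q$.

Bound the indicator of the last inequality by $e^{N(\ell-\ell_2+o_\eta(1))}$. The Kac–Rice formula then bounds the expected integral of $\pi$ over these bands by
$$\exp N\Big[\frac{\ell_1-\ell_2}2+\frac12\log(1-q)-c_0+o_\eta(1)\Big].$$
By (20), the rate is $F-\beta|E|-c_0+o_\eta(1)$. Taking $\eta$ small completes the proof. ∎

***Deriving the dynamical equations.*** We use the linear case of state evolution [18, Prop. 3.1]. Let $y_k$ be finitely many vectors, independent of $\tilde U$, whose inner products have deterministic limits. For deterministic $K_{kj}$, define recursively
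$$x_k=y_k+\sum_{j<k}K_{kj}\zeta_j,\qquad\zeta_k=\nabla\tilde U(x_k)-\sum_{j<k}K_{kj}f''(C_{kj})x_j,$$
where $C_{kj}=\lim x_k\cdot x_j$. Then these limits exist in probability, and
$$\zeta_j\cdot\zeta_k\to f'(C_{jk}),\qquad\zeta_j\cdot y_k\to0.$$
The cited result has a single vector of side information. By rotation invariance, the $y_k$ can be replaced by combinations of orthonormal Lipschitz functions of its coordinates, which gives the form above.

Add $sx_k$ as a further iterate, and integrate $x_k\cdot\nabla\tilde U(sx_k)$ over $s\in[0,1]$. This gives
$$\tilde U(x_k)\to\sum_{j<k}K_{kj}f'(C_{kj}).\tag{23}$$

Apply this to the Euler scheme for (1), with step $h$ and with the cutoff. Its coefficients are Lipschitz functions of inner products, so inductively they may be replaced by their limits.

When $\chi>0$, take $m$ as an extra first iterate. Its field is $\zeta_*$, up to a vector of vanishing norm. By (5), the fields enter the scheme only through
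$$\hat\zeta_k=\zeta_k-\frac{\chi\Lambda}qf'(a_k)\zeta_*,\qquad\hat\zeta_j\cdot\hat\zeta_k\to f'(C_{jk})-\frac{\chi\Lambda}qf'(a_j)f'(a_k).$$
When $\chi>0$ these are asymptotically orthogonal to $\zeta_*$, so inductively $\zeta_*\cdot x_k\to0$.

Let $K_{kj}$ be the coefficient of $\hat\zeta_j$ in $x_k$, and put $I_k=\sum_jK_{kj}f'(a_j)$. The coefficient of $\zeta_*$ in $x_k$ is then $-\chi\Lambda I_k/q$. Up to vectors of vanishing norm,
$$\nabla U(x_k)=\hat\zeta_k+\sum_{j<k}K_{kj}f''(C_{kj})x_j+\Big[\frac\Lambda qf'(a_k)+f''(a_k)D_k\Big]m+B_k(m+v),\tag{24}$$
where
$$B_k=\beta[f'(a_k+z_k)-f'(a_k)],\qquad D_k=\frac\chi q(a_k-\Lambda I_k)-\beta z_k.$$

The scheme is now linear. Its Green function satisfies $R_{jj}=1$ and
$$R_{k+1,j}=(1-h\mu_k)R_{kj}+hb_k\sum_{j\le l<k}K_{kl}f''(C_{kl})R_{lj},\qquad K_{kj}=hR_{k,j+1}b_j.$$
Put $r_k=R_{k0}+\sum_jK_{kj}B_j$. Projecting the solution on $v$ and on $m$ gives
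$$z_k=(1-q)r_k,\qquad a_k=qr_k+\Lambda I_k+q\sum_{j<k}K_{kj}f''(a_j)D_j.$$
Since $\chi=\beta(1-q)$, it follows that $D_k=\chi\sum_{j<k}K_{kj}f''(a_j)D_j$. Hence $D_k=0$ for every $k$.

This proves the discrete forms of (6), (7) and (8). Equations (5) and (23) give the discrete form of (9) with an additional term $f'(a_k)D_k$, which vanishes. Taking inner products of (24) with $\xi_k$ and with $x_k$ gives (10) and the formula for $\lambda$. Also $G_0\ge\lim|\hat\zeta_0|^2>0$.

It remains to let $h\to0$. With overwhelming probability, (G1) holds, $|\xi_t|\le2$, and $\xi$ varies by $O(\sqrt h)$ over each step. On this event the vector field is Lipschitz, and the scheme stays within $O(\sqrt h)$ of the flow, uniformly in $N$. The limiting observables therefore converge uniformly as $h\to0$.

Induction gives $|R_{kj}|\le e^{c(k-j)h}$, with $c$ independent of $h$. Grönwall's inequality then gives convergence of $R$, so the equations pass to the limit.

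Finally, on the same event the observables of the scheme are $O(N^{-1/2})$-Lipschitz in the underlying standard Gaussians. Extending them to globally Lipschitz functions and applying Gaussian concentration gives the exponential bounds. This proves Proposition 2. ∎

***Moving paths to the sphere.*** We prove Lemma 1. By (G2), at each $y$ in the ball there is a five-dimensional subspace whose unit vectors satisfy
$$u\cdot\nabla^2U(y)u\ge2\sqrt{f''(|y|^2)}-\epsilon/2.$$
Fix a small $\delta$ with $1/\delta$ an integer, and cut the path into short arcs at points $y_j$. In the subspace at $y_j$, choose a unit vector $u_j$ orthogonal to the four vectors
$$y_j,\qquad\nabla U(y_j),\qquad u_{j-1},\qquad\nabla^2U(y_j)u_{j-1}.$$
Along each arc, rotate from $u_{j-1}$ to $u_j$ in their common plane. If the arcs are short enough, this defines a continuous unit field $u$ with
$$|u\cdot y|\le\delta^2,\qquad|u\cdot\nabla U(y)|\le\delta^2,\qquad u\cdot\nabla^2U(y)u\ge2\sqrt{f''(|y|^2)}-\epsilon.$$

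Let $d=\min(\delta,1-|y|^2)$. Move each point $y$ to $y+\sqrt d\,u$, and rescale it to squared norm $|y|^2+d$. The new path is continuous and has the same endpoints.

By Taylor's theorem and the $\frac12$-Hölder continuity of $\sqrt{f''}$, the value of $\Psi$ falls by at most $d\epsilon/2+O(\delta^{3/2})$. After $1/\delta$ rounds the path lies on $\mathbb S$, where $\Psi=U$. The total loss is at most $\epsilon/2+O(\sqrt\delta)$. ∎

***Components of the level set.*** We next prove the topological statements of Theorem 3. Almost surely $U$ is a Morse function on $\mathbb S$. Its Hessian at a critical point is the tangential block of $\nabla^2U$, minus $\lambda$.

In a pure model, $\lambda=pU$ and $p|E_{\rm th}|=2\sqrt{f''(1)}$. By (G2), every critical point with $U\le|E_{\rm th}|-\epsilon$ has at least two ascending directions. The sphere is thus obtained from $\Omega_{E'}$ by attaching cells of dimension at least two, for every regular level $E'\ge E_{\rm th}+\epsilon$. So all these sets are connected, as also follows from Ref. [2].

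At all the levels in Theorem 3, $\lambda>0$ on $\Omega_E$. This is clear for pure models. For the $3+n$ models, $\lambda=nU-(n-3)U^{(3)}$, and the cubic part satisfies $U^{(3)}\le\sqrt3/2+o(1)$ by (18).

By (G2), critical points in $\Omega_E$ therefore have at least two descending directions. The same Morse argument shows that the complement of $\Omega_{E'}$ is connected for every regular $E'\le E$. Each component of $\Omega_{E'}$ then has connected complement. Since $H_1(\mathbb S)=0$, the Mayer–Vietoris sequence shows that it has connected boundary.

***Exact values for the pure models.*** With $w=\theta q/\chi$, the equalities in (3) become
$$\frac{(1+w)\log(1+w)-w}{w^2}=\frac{f(q)}{qf'(q)},\qquad\chi^2=\frac q{(1+w)f'(q)}.\tag{25}$$
The left side of the first equation equals $\int_0^1\frac{1-s}{1+ws}ds$, so it decreases in $w$.

Rescale the energy so that $f(s)=s^p$. Then $w$ does not depend on $q$, and $w>p-2$ by (3). The condition $\theta<\beta$ means $q>q_c=w/(1+w)$, and $\beta$ increases with $q$ on this range. We have $|E_c|=\beta_c$ and $|E_d|=\beta_d$, where
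$$\beta_c^{-2}=p(1-q_c)q_c^{p-2},\qquad\beta_d^{-2}=\max_sp(1-s)s^{p-2}.$$
The maximum is at $s=(p-2)/(p-1)<q_c$, so $\beta_d<\beta_c$. Also
$$(E_d/E_{\rm th})^2=\tfrac14\big(1+\tfrac1{p-2}\big)^{p-2}<1.$$
This proves the inequality in (16).

Put $\beta_0=\min(\beta,\beta_c)$. Write $\alpha=s\sqrt{q/q_c}$ if $\beta>\beta_c$, and $\alpha=s$ otherwise. In both cases $\Phi=\beta_0s^p+s^{2-p}/\beta_0$. We choose $s$ to minimize this:
$$s^{2p-2}=\frac{p-2}{p\beta_0^2},\qquad\Phi_{\min}=|E_{\rm th}|\Big(\frac{\beta_d}{\beta_0}\Big)^{1/(p-1)}.$$
Since $\beta_0=\min(|E|,|E_c|)$, the inequality $|E|>\Phi_{\min}$ is equivalent to $E<E_{\rm trap}$. Three hypotheses of Theorem 1 remain.

First, $\alpha<q$. For $\beta\le\beta_c$ this follows from $\beta>\beta_d>1$. For $\beta>\beta_c$, the ratio $\alpha/q$ decreases in $q$ to the limit $((p-2)/w)^{1/(2p-2)}<1$. If $\alpha\ge q$, then $\alpha=q$ at some energy $E'\le E$. At that energy
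$$\Phi_{\min}=\theta f(q)+\chi f'(1)>|E'|\ge|E|$$
by (4). This is a contradiction, because $\Phi_{\min}$ is constant for $\beta>\beta_c$.

Second, $\alpha^2\ge q/2$. For $p\ge4$, the criterion for $\beta\le\beta_c$, evaluated at overlap $3/4$, gives $\beta_0^2\le0.64(4/3)^p\le2^{p-2}$. Hence $\alpha^2/q\ge s^2\ge\frac12$. For $p=3$ we have $E_{\rm trap}<E_c$ and $w\simeq1.817$, so $\alpha^2/q=w^{-1/2}>\frac12$.

Third, the right side of the second inequality in (11) equals $\frac p2(\sqrt q/\alpha)\Phi_{\min}$, which is less than $p|E|$. This proves Theorem 3(i). ∎

***Numeric bounds for the mixed models.*** For the $3+n$ model, let $q$ range over $[0.97,1)$. Equations (25) and (4) determine all the parameters continuously, with $\theta<\beta$, and $E\to E_{\rm gs}$ as $q\to1$.

Put $\omega=q^{(n-3)/2}$ and $\alpha=\rho\sqrt q$. Then
$$\Phi(\alpha)=\frac{A_1w/2+A_2}{\sqrt{1+w}},\qquad A_1=\frac{\rho^3+\omega\rho^n}{\sqrt{3+n\omega^2}},\qquad A_2=\frac{(3+n)\sqrt{3+n\omega^2}}{2(3\rho+n\omega\rho^{n-2})}.$$
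For $\omega>\rho^{n-3}$, the quantity $A_1$ decreases in $\omega$ and $A_2$ increases. The expression for $\Phi$ is convex in $\sqrt{1+w}$. It is therefore bounded by evaluating at endpoints. The right side of the second inequality in (11) equals
$$\frac{f''(1)A_2}{\rho f'(1)\sqrt{1+w}}.$$

The function minimized in (15) is
$$e_3s^3+e_ns^n+\int_s^1u^2\sqrt{6+n(n-1)u^{2n-6}}\,du,\tag{26}$$
where
$$e_3=\frac{w+3}{2\sqrt{(1+w)(3+n\omega^2)}},\qquad e_n=\frac{(w+n)\omega}{2\sqrt{(1+w)(3+n\omega^2)}}.$$
Both coefficients increase in $w$ for $w>n-2$. The first decreases in $\omega$ and the second increases. We replace them by their lower bounds on $0.97\le q\le0.98$. The stationary points of (26) with $s>0$ solve a quadratic equation in $s^{n-3}$. Exactly one lies in $(0,1)$, and it is the minimum.

| | 3+4 | 3+5 |
|---|---|---|
| $-E$ at $q=0.97$ | $<1.1869$ | $<1.2219$ |
| $-E$ at $q=0.98$ | $>1.199$ | $>1.237$ |
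| Range of $w$ for $0.97\le q<1$ | $[2.89,2.92]$ | $[4.03,4.12]$ |
| Choice of $\rho$ | $0.88$ | $0.90$ |
| Upper bounds on $A_1,A_2$ | $0.4850,\ 1.6140$ | $0.4690,\ 1.7831$ |
| $\Phi(\alpha)$ | $<1.174$ | $<1.217$ |
| Right side of the second inequality in (11) | $<2.40$ | $<2.88$ |
| Lower bounds on $e_3,e_n$ for $q\le0.98$ | $0.5676,\ 0.6558$ | $0.5610,\ 0.7035$ |
| Minimizer of (26) | $\simeq0.478$ | $\simeq0.586$ |
| Minimum of (26) | $>1.1974$ | $>1.2286$ |

By the intermediate value theorem, every energy for which Theorem 3 claims trapping arises from some $q\ge0.97$. Every energy for which it claims connectivity arises from some $q\in[0.97,0.98]$. The table verifies (11) and (15) on these ranges. The remaining conditions, $\sqrt{q/2}\le\alpha<q$ and $f''(1)\le2f''(q)$, are immediate. This proves Theorem 3(ii) and (iii). ∎
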